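# Truncated Score Matching Is Exactly Minimax for Its Number of Boundary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated score matching (TruncSM) fits a density observed through a window by finding, once per sample, the nearest point of the window's boundary. We ask whether any method can make better use of that many boundary computations. For the mean of a high-dimensional Gaussian truncated to a convex domain, we show that even the leading constant cannot be improved. Suppose the expected distance from a sample to the boundary is at least $\rho$, where $\rho=o(d^{-1/2})$. Among all estimators making $m$ adaptive boundary queries, with $m$ slightly superlinear in $d$ or larger, the minimax squared error is $(1+o(1))/(m\rho^2)$. TruncSM attains this with $m$ samples. The lower bound holds against estimators that have $\exp(d^{1/40})$ samples and many additional membership queries. Over a wide range of $\rho$, it holds on polytopes where truncation loses almost no Fisher information. When samples and queries are equally numerous, we find the minimax risk for every $\rho$ and an explicit weight attaining it.

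## 1 Introduction

Data are often recorded only when they fall inside a region $V$. A density model restricted to $V$ has a normalizing constant that depends on the whole region, so Maximum Likelihood Estimation (MLE) must integrate over $V$ or sample from it. When $V$ is complicated, examining it can cost more than collecting the data.

Score matching (Hyvärinen, 2005) avoids the normalizing constant. Liu, Kanamori and Williams (2022) adapted it to truncation by weighting each sample with its distance to the boundary. Their estimator, TruncSM, solves one nearest-point problem per sample and uses nothing else about $V$. They motivate the weight through an upper bound on the error. They leave open whether another weight or metric is better, and whether the distance computations can be made cheaper.

Several alternatives exist. Yu, Drton and Shojaie (2022) use distances along coordinate lines, and Shetty, Mahajan and Seelamantula (2026) report gains from matrix weights built from barriers. Daskalakis et al. (2018) approximate MLE using membership queries. Known lower bounds do not say how TruncSM compares with all such methods at equal cost. Those of Koehler, Heckett and Risteski (2023) compare score matching with exact MLE. Those of Kontonis, Tzamos and Zampetakis (2019) and Diakonikolas et al. (2024) give the estimator no access to $V$.

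The closest result is due to Liu, Peng, Stepin and Tang (2026). They show that rounding a convex body, which includes locating its centroid, takes $\Omega(d^3/\log^2d)$ membership queries. Their algorithm receives neither samples nor boundary normals, and their bound is tight up to logarithms.

In this paper, we determine the minimax risk, with its constant, of estimators that have both samples and adaptive boundary queries. TruncSM attains it. The proof constructs random polytopes whose facets cancel the effect of the mean on the data, so accurately that superpolynomially many samples reveal almost nothing. We then show that an adaptive boundary query is worth asymptotically no more than one random facet.

Several ingredients are borrowed. Intersections of many random halfspaces appear in Nazarov (2003), and Liu, Peng, Stepin and Tang (2026) hide a direction in the law of the normals. Product-shaped query transcripts are used by Rademacher and Vempala (2008). Bounding Fisher information through conditional means of a sub-Gaussian score follows Barnes, Han and Özgür (2020). Comparison with a planted model is standard for random constraint problems (Achlioptas and Coja-Oghlan, 2008). Our cancellation is a form of Richardson extrapolation.

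## 2 Problem Formulation

Let $V\subset\mathbb R^d$ be nonempty, bounded, open and convex. We observe $n$ independent samples from
$$q(x)\propto e^{-\|x-\mu\|^2/2}\,1_V(x).$$
Put $g_0(x)=\min_{z\in\partial V}\|x-z\|$, and let
$$\mathcal C_\rho=\{(\mu,V):\ \mathbb E_q[g_0]\ge\rho\}.$$

**The task** is to estimate $\mu$. Apart from the samples, $V$ is accessible through two kinds of queries.

**Definition 1.** A *boundary query* at $x\in V$ returns a nearest point of $\partial V$. At $x\notin V$ it returns a hyperplane separating $x$ from $V$. A *membership query* returns $1_V(x)$.

For a class $\mathcal C$ of pairs $(\mu,V)$, define
$$\mathcal R(n,m,m';\mathcal C)=\inf_{\hat\mu}\ \sup_{(\mu,V)\in\mathcal C}\mathbb E\|\hat\mu-\mu\|^2 .$$
The infimum is over measurable randomized procedures using $n$ samples, at most $m$ boundary queries and at most $m'$ membership queries. The supremum includes the choice among valid answers.

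**The difficulty** in a lower bound is that queries are adaptive and may be placed anywhere. Their answers are exact real vectors, and computation is unlimited.

**Notation:** $C$ and $c$ are positive absolute constants that may change between occurrences. The standard normal density and upper tail are $\varphi$ and $Q$. We use three standard facts:

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- $\mathrm{Cov}_q\preceq I$ (Brascamp and Lieb, 1976).
- For fixed $p\ge2$, the $L^p$ norm of a seminorm of a log-concave vector is at most a constant times its $L^2$ norm (Borell, 1974).

## 3 Truncated Score Matching and Its Risk

For a scalar weight $g$ vanishing on $\partial V$, the weighted score matching objective on $m$ samples is minimized by
$$\hat\mu_g=\frac{\sum_{i=1}^m\big(g(x_i)x_i-\nabla g(x_i)\big)}{\sum_{i=1}^m g(x_i)}.$$
TruncSM is $\hat\mu_{g_0}$. One boundary query at $x_i$ gives both $g_0(x_i)$ and, almost surely, $\nabla g_0(x_i)$.

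**Lemma 1.** Let $g$ be concave, $1$-Lipschitz, positive on $V$ and zero on $\partial V$. For $m\ge16$,
$$\left|m\,\mathbb E\|\hat\mu_g-\mu\|^2-\frac{d\,\mathbb E_qg^2+\mathbb E_q\|\nabla g\|^2}{(\mathbb E_qg)^2}\right|\le \frac{C}{\sqrt m}\Big(d+\frac1{(\mathbb E_qg)^2}\Big).$$
Moreover, $\mathbb E_qg^2\le2(\mathbb E_qg)^2$.

Appendix A contains the proof. Since $g_0$ is concave and $1$-Lipschitz on a convex domain, the next result is immediate.

**Theorem 1.** For $(\mu,V)\in\mathcal C_\rho$ and $m\ge16$,
$$\mathbb E\|\hat\mu_{g_0}-\mu\|^2\le\Big(1+\frac C{\sqrt m}\Big)\frac{\rho^{-2}+2d}{m}.$$

Without truncation the minimax risk is $d/m$. We therefore begin with the regime $\rho^{-2}\gg d$, where the boundary term dominates and a large improvement might be expected.

## 4 Optimality of Truncated Score Matching

**Assumption 1.** As $d\to\infty$,
$$\rho\sqrt d\to0,\qquad d\log^{40}n\le m\le n\le\exp(d^{1/40}),\qquad m'=o\big(md/\log^5n\big).$$

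We have not optimized the exponents. Our main result is the following.

**Theorem 2.** Under Assumption 1,
$$\mathcal R(n,m,m';\mathcal C_\rho)=\frac{1+o(1)}{m\rho^2}.$$
TruncSM applied to $m$ of the samples attains this risk. If also $\rho d/\sqrt{\log n}\to\infty$, the same formula holds for the subclass of $\mathcal C_\rho$ with $\mathrm{Cov}_q\succeq0.99I$.

TruncSM does not know $\rho$, does not adapt its queries, and discards the other $n-m$ samples. In the worst case it loses nothing to first order.

**Remark 1 (Other metrics).** The lower bound also holds if each boundary query may specify its own norm, or may ask where a ray from an interior point leaves $V$, together with the normal there (see Appendix F). Hence no weight computed from $m$ such queries has asymptotically smaller worst-case risk on $\mathcal C_\rho$. This includes matrix-valued and data-dependent weights.

The covariance of $q$ is the Fisher information for $\mu$ when $V$ is known. If $\mathrm{Cov}_q\succeq I/2$ and $n/d\to\infty$, exact MLE has squared error $O_P(d/n)$ (Appendix G). So the second part of Theorem 2 measures purely the cost of examining $V$. It has a consequence that does not mention $\rho$.

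**Corollary 1.** Let $\mathcal K$ be the class of all $(\mu,V)$ with $\mathrm{Cov}_q\succeq I/2$, and let $n,m,m'$ be as in Assumption 1. For large $d$,
$$\frac{c\,d^2}{m\log n}\le\mathcal R(n,m,m';\mathcal K)\le\frac{C\,d^2}{m},$$
and TruncSM achieves the upper bound.

This is proved in Appendix G. To interpret it, take $\varepsilon\le1$ with $n$ and $1/\varepsilon$ polynomial in $d$. Mean squared error $\varepsilon^2$ then requires $\tilde\Omega(d^2/\varepsilon^2)$ boundary queries or $\tilde\Omega(d^3/\varepsilon^2)$ membership queries. Thus replacing each distance computation of TruncSM by membership queries costs a factor of nearly $d$, however the work is shared among samples.

## 5 Polytopes That Hide the Mean

Fix $\epsilon\in(0,1)$ and work under Assumption 1. Set $\ell=\log n$, so that $\log d\le\ell\le d^{1/40}$. Call a quantity *negligible* if it is $O(n^{-A})$ for every fixed $A$. Put
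$$t=20\sqrt\ell,\qquad k=\lceil\ell\rceil,\qquad \delta=\ell^{-6},\qquad\kappa=\ell^{-13},$$
$$t_0=t,\qquad t_j=j\ell t\quad(1\le j\le k).$$

### 5.1 Construction

We place slightly more facets on the side toward which the mean is shifted. With a single facet offset, the cancellation would be exact at only one radius. Using $k+1$ offsets makes it nearly exact on the shell
$$S=\{y:\ e^{-\delta}\le\|y\|\le e^\delta\}.$$

**Lemma 2.** There are real numbers $w_0,\dots,w_k$ with $w_0=1+o(1)$, $\sum_j|w_j|=1+o(1)$ and $\bar t:=\sum_j|w_j|t_j=(1+o(1))t$ such that
$$\psi(r):=\sum_{j=0}^k w_j\frac{\varphi(t_j/r)}{r\,\varphi(t_j)}$$
differs negligibly from $1$, uniformly for $|\log r|\le\delta$.

Appendix B contains the proof. The property $\sum_j|w_j|\to1$ is what preserves the constant in Theorem 2.

Define $G\in(0,d/\bar t)$ and $\sigma\in(0,1)$ by
$$\sigma^2=1-G\bar t/d,\qquad \sigma/G=(1+\epsilon)\rho. \tag{1}$$
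As $G$ increases, $\sigma/G$ decreases from $\infty$ to $0$, so there is a unique solution. Since $\rho\sqrt d\to0$, it satisfies $\sqrt d\le G\le2d/t$ for large $d$. Let
$$N_j=\Big\lfloor \frac{G|w_j|}{\varphi(t_j)}\Big\rfloor+1,\qquad c_j=\frac{w_j}{N_j\varphi(t_j)},\qquad N=\sum_jN_j .$$
Then $|c_j|\le1/G$, $\log N=O(\ell^5)$, and
$$\sum_jN_j\varphi(t_j)=(1+o(1))G,\qquad d\le\sigma^2d+\sum_jN_jt_j\varphi(t_j)\le d+1. \tag{2}$$

Choose a smooth odd function $\chi$ with $|\chi|\le\kappa$, $0\le\chi'\le1$, and $\chi(v)=v$ for $|v|\le\kappa/2$. The hidden parameter $\theta$ satisfies $\|\theta\|\le R_0:=G\ell^{-17}$. All estimates below are uniform in $\theta$.

Draw independent vectors $a_1,\dots,a_N$, of which $N_j$ have type $j$. A vector of type $j$ has density
$$1+\chi(c_j\langle a,\theta\rangle)$$
with respect to $\mathcal N(0,I)$. This integrates to one because $\chi$ is odd. Writing $j(i)$ for the type of $a_i$, define
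$$W=\{y\in(-2,2)^d:\ \langle a_i,y\rangle<t_{j(i)}\text{ for all }i\},$$
$$V=\sigma\sqrt d\,W,\qquad\mu=\frac{\theta}{\sigma\sqrt d}.$$
In the coordinate $y=x/(\sigma\sqrt d)$, the data have density $f_\theta1_W/Z_W$, where
$$f_\theta(y)=e^{-\sigma^2d\|y\|^2/2+\langle\theta,y\rangle},\qquad Z_W=\int_Wf_\theta .$$

### 5.2 Information in Samples and Queries

**Lemma 3.** With probability $1-o(1)$, we have $(\mu,V)\in\mathcal C_\rho$ and $\|\sigma^{-2}\mathrm{Cov}_q-I\|_{\rm op}=o(1)$.

Let $F(r)=\sum_jN_jQ(t_j/r)$, and define the probability density
$$\bar q(y)=Z_0^{-1}e^{-\sigma^2d\|y\|^2/2-F(\|y\|)}1_S(y).$$
It does not depend on $\theta$. In the *planted model*, we first draw $y_1,\dots,y_n$ independently from $\bar q$. We then draw the $a_i$ as above, conditioned on $y_1,\dots,y_n\in W$.

**Lemma 4.** The laws of $(a_1,\dots,a_N,y_1,\dots,y_n)$ in the original and planted models are at total variation distance $o(1)$.

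If a statistic $\tau$ is computed from data with density $p_\theta$, the trace of its Fisher information is
$$I_\tau(\theta)=\mathbb E\big\|\mathbb E[\nabla_\theta\log p_\theta\mid\tau]\big\|^2.$$

**Lemma 5.** There is a valid way of answering queries, not involving $\theta$, with the following property. In the planted model, condition on the samples and on the estimator's internal randomness. Then all answers are determined by a statistic $\tau$ of $(a_1,\dots,a_N)$ with
$$I_\tau(\theta)\le\frac{(1+o(1))\,md+C(m+m')\ell^5}{G^2}.$$
The bound is uniform over estimators and over the conditioning.

These three lemmas are proved in Appendices D, E and F, after common estimates in Appendix C.

### 5.3 Proof of Theorem 2

We use the van Trees inequality (Gill and Levit, 1995) in the following form.

**Lemma 6.** Let $p_\theta$, $\|\theta\|\le R$, be densities with respect to a probability measure. Suppose they are bounded above and away from zero, are continuously differentiable in $\theta$, and have $\sup_\theta\|\nabla_\theta p_\theta\|$ square integrable. Let $\theta$ have prior density proportional to $\prod_i\cos^2(\pi\sqrt d\,\theta_i/(2R))$ on $[-R/\sqrt d,R/\sqrt d]^d$. Then every estimator $\hat\theta(\tau)$ satisfies
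$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta I_\tau(\theta)+\pi^2d^2/R^2}.$$

*Proof of Theorem 2.* The upper bound is Theorem 1.

For the lower bound, use the prior of Lemma 6 with $R=\epsilon^{-1}G\sqrt{d/m}$. By Assumption 1, $R\le R_0$ for large $d$. Given an estimator $\hat\mu$, let $\hat\theta$ be the projection of $\sigma\sqrt d\,\hat\mu$ onto the support of the prior. Projection does not increase the loss, and it bounds the loss by $4R^2$.

In the planted model the samples are independent of $\theta$. Apply Lemmas 5 and 6 conditionally on the samples and the internal randomness. This gives
$$\mathbb E_{\rm planted}\|\hat\theta-\theta\|^2\ge\frac{dG^2}{m\,(1+\pi^2\epsilon^2+o(1))}.$$
Now return to the original model and discard the instances that fail Lemma 3. By Lemmas 3 and 4, this changes the expectation by $o(R^2)=o(dG^2/m)$. Dividing by $\sigma^2d$ and using (1), some remaining instance has
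$$\mathbb E\|\hat\mu-\mu\|^2\ge\frac{1-o(1)}{(1+\pi^2\epsilon^2)(1+\epsilon)^2\,m\rho^2}. \tag{3}$$
Since $\epsilon$ is arbitrary, the first claim follows.

If $\rho d/\sqrt\ell\to\infty$, then $G\le1/\rho=o(d/t)$, so $\sigma\to1$. The remaining instances then have $\mathrm{Cov}_q\succeq0.99I$ by Lemma 3. ∎

## 6 Choice of Weight Function

Outside the regime $\rho\sqrt d\to0$, the term $2d$ in Theorem 1 matters. For $n=m$ we can find a minimax weight for every $\rho$. Define
$$\Lambda=\frac{\rho^{-1}+\sqrt{\rho^{-2}+4d}}2,\qquad \alpha=\frac d\Lambda=\Lambda-\frac1\rho,\qquad g_\alpha=\frac{1-e^{-\alpha g_0}}{\alpha}.$$
The weight $g_\alpha$ is a softened version of the capped distance considered by Liu, Kanamori and Williams (2022). It needs the same queries as $g_0$.

**Theorem 3.** As $d,m\to\infty$, uniformly in $\rho>0$,
$$\mathcal R(m,m,0;\mathcal C_\rho)=(1+o(1))\frac{\Lambda^2}{m},$$
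and $\hat\mu_{g_\alpha}$ attains this risk.

Appendix H contains the proof. Since $\rho^{-2}+2d=\Lambda^2+\alpha^2$, the worst-case risk of TruncSM exceeds the minimax risk by a factor of at most $1+d^2/\Lambda^4+o(1)\le2+o(1)$.

The lower bound in Theorem 3 is much easier than Theorem 2. It uses a known ball, on which the samples themselves carry little information. On a ball, additional samples reduce the error. On the polytopes of Section 5 they do not, to first order.

## 7 Conclusions and Future Works

For the Gaussian mean on convex domains, TruncSM has the least possible worst-case error for its number of boundary queries, under Assumption 1. In this sense the distance weight cannot be improved by another weight, another metric or another estimation principle.

Our results are asymptotic in $d$ and assume a known covariance. The following questions remain.

- Is TruncSM also query-optimal for an unknown covariance matrix?
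- Which side of the logarithmic gap in Corollary 1 is correct?
- Our polytopes have up to $\exp(O(\log^5n))$ facets. How does the minimax risk depend on a bound on the number of facets?

## Appendix A. Proof of Lemma 1

Write $\gamma=\mathbb Eg$ and $T(z)=P(g>z)$. By Prékopa's theorem $T$ is log-concave. Since $T(0)=1$, we have $T(z+z')\le T(z)T(z')$. Integrating gives $\mathbb Eg^p\le p!\,\gamma^p$ for integers $p\ge1$. It also gives
$$\gamma-z\le\int_z^\infty T\le\gamma T(z),$$
so $g/\gamma$ stochastically dominates a uniform variable on $[0,1]$.

Let $b=(m\gamma)^{-1}\sum_ig(x_i)$. The AM–GM inequality gives $\mathbb Eb^{-8}\le(1-8/m)^{-m}\le C$. Also $\|b-1\|_{L^4}\le C/\sqrt m$. Since $|b^{-2}-1|=|b-1|(b^{-1}+b^{-2})$, it follows that $\|b^{-2}-1\|_{L^2}\le C/\sqrt m$.

Put $\xi=g(x)(x-\mu)-\nabla g(x)$. Integrating by parts against $g$ and against $g^2(x-\mu)$ gives
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2=d\,\mathbb Eg^2+\mathbb E\|\nabla g\|^2.$$
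Let $\nu=\mathbb Ex$. The $L^8$ norm of $\|x-\nu\|$ is at most $C\sqrt d$. From $\mathbb E\xi=0$ we get $\gamma\|\nu-\mu\|\le1+C\gamma\sqrt d$. Therefore $(\mathbb E\|\xi\|^4)^{1/4}\le C(1+\gamma\sqrt d)$, and the sample mean $\bar\xi$ satisfies
$$(\mathbb E\|\bar\xi\|^4)^{1/2}\le C(1+\gamma^2d)/m.$$
Finally, $\hat\mu_g-\mu=\bar\xi/(\gamma b)$. Cauchy–Schwarz applied to $\mathbb E[\|\bar\xi\|^2(b^{-2}-1)]$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Let $u_j=t_j^2/2$, so that $u_j=j^2\ell^2u_0$ for $j\ge1$ and $u_k=O(\ell^5)$. Let $L_0,\dots,L_k$ be the Lagrange basis polynomials for these nodes. Let $U$ be half the square of a standard normal variable, and set $w_j=\mathbb EL_j(U)$. Then
$$\sum_jw_jP(u_j)=\mathbb EP(U)\quad\text{whenever }\deg P\le k. \tag{B.1}$$

For $j\ge1$,
$$L_j(U)=\frac{U-u_0}{u_j-u_0}\prod_{\substack{1\le i\le k\\ i\ne j}}\Big(1-\frac U{u_i}\Big)\frac{i^2}{i^2-j^2},$$
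and
$$\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!(k+j)!}\le2 .$$
Since $\sum_{i\ge1}u_i^{-1}\le1/2$, we get $|L_j(U)|\le4(1+U)e^{U/2}/(j\ell)^2$. Hence $|w_j|\le C/(j\ell)^2$. Together with $\sum_jw_j=1$, this proves the three size estimates.

Now put $s=r^{-2}-1$, so that $|s|\le3\delta$ and $u_k|s|\le1$. We have
$$\psi(r)=\sqrt{1+s}\,\sum_jw_je^{-su_j},\qquad \mathbb Ee^{-sU}=(1+s)^{-1/2}.$$
Apply (B.1) to the degree-$k$ Taylor polynomial of $u\mapsto e^{-su}$. The remainders at the nodes contribute at most $C/(k+1)!$. The remainder at $U$ contributes at most
$$\frac{\mathbb E\,|sU|^{k+1}e^{|s|U}}{(k+1)!}\le(4|s|)^{k+1}\mathbb Ee^{U/2}.$$
Both are negligible because $k\ge\log n$. ∎

## Appendix C. Probability of Lying in the Random Polytope

Write $r=\|y\|$. Let $p_j(y)$ be the probability that $y$ violates a given constraint of type $j$, and put $H(y)=\sum_jN_jp_j(y)$. Then $|H(y)-F(r)|\le\kappa F(r)$.

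Because $u_k\delta\to0$ and $t_kd^{-1/3}\to0$,
$$\varphi\big((t_j-z)/r\big)=(1+o(1))\varphi(t_j) \tag{C.1}$$
uniformly in $j$, $y\in S$ and $0\le z\le d^{-1/3}$. Using (2) and $Q(v)\le\varphi(v)/v$, we obtain on $S$
$$F(r)\le2G/t=o(d),\qquad p_j(y)\le n^{-190}.$$

### C.1 One point

Under $\mathcal N(0,I)$, the variable $c_j\langle a,\theta\rangle$ has standard deviation at most $\ell^{-17}$. Hence
$$\mathbb E\big|\chi(c_j\langle a,\theta\rangle)-c_j\langle a,\theta\rangle\big|\le e^{-\ell^8/8},$$
which is negligible even after multiplication by $N$. Under the same law,
$$\mathbb E\big[\langle a,\theta\rangle1\{\langle a,y\rangle\ge t_j\}\big]=\langle\theta,y\rangle\,\varphi(t_j/r)/r.$$
Thus $H(y)$ equals $F(r)+\psi(r)\langle\theta,y\rangle$ up to a negligible error. Since $\|\theta\|\le n$, Lemma 2 gives
$$H(y)=F(r)+\langle\theta,y\rangle+\text{negligible}\qquad(y\in S). \tag{C.2}$$

### C.2 Several points

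Call $y,y'\in S$ *separated* if their unit directions $e,e'$ satisfy $\langle e,e'\rangle\le1/2$. If both violate a constraint of type $j$, then $\langle a,e+e'\rangle\ge2t_j\exp(-\delta)$, while $\|e+e'\|^2\le3$. This has probability at most
$$2\exp\big(-\tfrac23t_j^2\exp(-2\delta)\big)\le C\varphi(t_j)\exp(-t^2/7).$$
By (2), the sum of these probabilities over all $N$ constraints is at most $n^{-50}$.

Let $y_1,\dots,y_b\in S$ be pairwise separated, with $b\le n$. Let $p_j^\cup\le n^{-189}$ be the probability that at least one of them violates a given constraint of type $j$. Bonferroni's inequalities give
$$\sum_jN_jp_j^\cup=\sum_iH(y_i)+O(n^{-48}).$$
The probability that all the points lie in $W$ is $\prod_j(1-p_j^\cup)^{N_j}$, and $\sum_jN_j(p_j^\cup)^2\le n^{-180}$. With (C.2), this yields
$$P(y_1,\dots,y_b\in W)\prod_{i=1}^bf_\theta(y_i)=(1+O(n^{-40}))\,Z_0^b\prod_{i=1}^b\bar q(y_i). \tag{C.3}$$

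For an unseparated pair in $S$, use $P(y,y'\in W)\le P(y\in W)$, equation (C.3) with $b=1$, and $f_\theta(y')\le e^{o(d)}Z_0\bar q(y')$. Under $\bar q\otimes\bar q$ the directions are independent and uniform. So the spherical cap bound gives unseparated pairs probability at most $e^{-d/8}$. Therefore
$$Z_0^{-2}\iint_{\text{unseparated}}P(y,y'\in W)f_\theta(y)f_\theta(y')\,dy\,dy'\le e^{-d/9}, \tag{C.4}$$
which is negligible.

### C.3 Points outside the shell

We show that
$$Z_0^{-1}\,\mathbb E\int_{W\setminus S}f_\theta\quad\text{is negligible.} \tag{C.5}$$
Use polar coordinates with $v=\log r$, and set
$$h_0(v)=d\cdot v-\tfrac12\sigma^2d\,e^{2v}-F(e^v),\qquad h(v)=h_0(v)+\kappa F(e^v)+R_0e^v.$$
Since $P(y\in W)\le e^{-(1-\kappa)F(r)}$, the quantity in (C.5) is at most
$$\int_{|v|>\delta,\ e^v\le2\sqrt d}e^{h}\ \Big/\int_{|v|\le\delta}e^{h_0}.$$

We have $h_0'=d-D$, where
$$D(v)=\sigma^2d\,r^2+\sum_jN_j\,(t_j/r)\,\varphi(t_j/r).$$
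By (2), $d\le D(0)\le d+1$. The logarithmic derivative in $v$ of the $j$th summand is $t_j^2/r^2-1$. Hence $e^{-2v}D(v)$ is nondecreasing for $r\le2$. Moreover,
$$d-D\le h'\le d+R_0e^v-(1-\kappa)D.$$
Since $\kappa$, $R_0/d$ and $1/d$ are all $o(\delta)$, it follows that
$$h'\ge d\delta/2\ \text{ for }v\le-\delta/2,\qquad h'\le-d\delta/2\ \text{ for }\delta/2\le v\le\log2 .$$

On $[-\delta,\delta]$ we have $0\le h-h_0\le2\kappa d$. Compare each of the two tails with the interval $\delta/2\le|v|\le3\delta/4$ on the same side. This shows that the region $r\le2$ contributes at most
$$\frac{16}{d\delta^2}\exp\big(2\kappa d-d\delta^2/8\big).$$
This is negligible because $\kappa=\delta^2/\ell$ and $d\delta^2\ge\ell^{28}$.

For $2\le r\le2\sqrt d$, we have $F(r)\ge N_0Q(t/2)\ge n^{100}$, so $h\le-n^{100}/2+O(d^2)$. On the shell, $h_0\ge-Cd$. This proves (C.5).

### C.4 Concentration

For a function $\phi$ with $|\phi|\le4$ on the cube, let $Y=Z_0^{-1}\int_{W\cap S}\phi f_\theta$. Equation (C.3) with $b=1,2$, together with (C.4), gives
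$$\mathbb E\big(Y-\mathbb E_{\bar q}\phi\big)^2=O(n^{-40}).$$
Apply Chebyshev's inequality to each monomial of degree at most two, and Markov's inequality to (C.5). With probability $1-o(1)$, simultaneously for all these monomials $\phi$,
$$Z_0^{-1}\int_W\phi f_\theta=\mathbb E_{\bar q}\phi+O(n^{-10}),\qquad Z_0^{-1}\int_{W\setminus S}f_\theta\le n^{-10}. \tag{C.6}$$
In particular, $Z_W/Z_0=1+O(n^{-10})$.

## Appendix D. Proof of Lemma 3

The density $\bar q$ is rotation invariant and supported on $S$. It therefore has mean zero and covariance $(1+O(\delta))I/d$. The covariance claim follows from (C.6) after rescaling.

For the distance claim, fix $s>0$. Let $W_s\subset W$ be obtained by replacing each $t_j$ with $t_j-s/G$. By (C.1) and (2), this increases $H(y)$ by $s+o(1)$, uniformly on $S$. The pair estimate in Section C.2 still holds, because each threshold changes by a factor $1-o(1)$.

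Hence (C.3) holds for $W_s$ and $b=1,2$ with the extra factor $(1+o(1))e^{-bs}$. Bound (C.4) holds for $W_s$ by inclusion. Chebyshev's inequality and (C.6) now give
$$Z_W^{-1}\int_{W_s\cap S}f_\theta\ \to\ e^{-s}\quad\text{in probability.}$$

Each $a_i$ has density at most $2$ relative to $\mathcal N(0,I)$, so
$$P\big(\max_i\|a_i\|>\sqrt d+u\big)\le2Ne^{-u^2/2}. \tag{D.1}$$
Taking $u=\ell^3$, all the norms are at most $(1+o(1))\sqrt d$ with probability $1-o(1)$. Also, $S$ is at distance at least $1/2$ from the faces of the cube. So each $y\in W_s\cap S$ corresponds to a point $x$ with $g_0(x)\ge(1-o(1))s\sigma/G$.

Choose a fixed $\eta>0$ and a fixed integer $K$ with $\eta\sum_{i=1}^Ke^{-i\eta}>1/(1+\epsilon)$. Using $s=\eta,2\eta,\dots,K\eta$, we find that with probability $1-o(1)$,
$$\mathbb E_qg_0\ge(1-o(1))\,\frac\sigma G\,\eta\sum_{i=1}^Ke^{-i\eta}\ge\rho .\qquad∎$$

## Appendix E. Proof of Lemma 4

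Let $E$ be the event that (C.6) holds and that the samples lie in $W\cap S$ and are pairwise separated.

In the original model, given any $W$ satisfying (C.6), some sample falls outside $S$ with probability $O(n^{-9})$. By (C.4), the probability that (C.6) holds and some pair in $S$ is unseparated is $O(n^2e^{-d/9})$. Thus $P(E)=1-o(1)$.

On $E$, the ratio of the original joint density to the planted one is
$$\frac{P(y_1,\dots,y_n\in W)\prod_if_\theta(y_i)}{Z_W^n\prod_i\bar q(y_i)}=(1+O(n^{-40}))\Big(\frac{Z_0}{Z_W}\Big)^n=1+O(n^{-9}),$$
by (C.3) and (C.6). The total variation distance is therefore at most $P(E^c)+O(n^{-9})$. ∎

## Appendix F. Proof of Lemma 5

**Scores.** Given the samples, the $a_i$ are independent. Each is conditioned on a set that does not depend on $\theta$ and has probability at least $1-n^{-189}$. Its density relative to $\mathcal N(0,I)$ is therefore at most $2$. The regularity conditions of Lemma 6 hold, with the product of the Gaussians restricted to these sets as reference measure.

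The score of the whole collection is $\sum_i\zeta_i$, where $\zeta_i=b_i-\mathbb Eb_i$ and
$$b_i=\frac{c_{j(i)}\,\chi'(c_{j(i)}\langle a_i,\theta\rangle)}{1+\chi(c_{j(i)}\langle a_i,\theta\rangle)}\;a_i .$$
The scalar factor is at most $1/((1-\kappa)G)$ in absolute value. So $\mathbb E\exp(G^2\langle e,b_i\rangle^2/16)\le3$ for every unit vector $e$. By the standard equivalences for sub-Gaussian variables,
$$\|\mathbb Eb_i\|\le C/G,\qquad\mathbb E\exp\langle v,\zeta_i\rangle\le \exp(C\|v\|^2/G^2)\quad(v\in\mathbb R^d).$$

Bound (D.1) remains valid here, and $\log N=o(d)$. Hence
$$\mathbb E\max_i\|\zeta_i\|^2\le(1+o(1))\,d/G^2. \tag{F.1}$$
For an event $A$ of positive probability, Jensen's inequality gives
$$\langle v,\mathbb E[\zeta_i\mid A]\rangle\le C\|v\|^2/G^2+\log(1/P(A)).$$
Optimizing over $v$ yields
$$\|\mathbb E[\zeta_i\mid A]\|^2\le CG^{-2}\log(1/P(A)). \tag{F.2}$$

**Answers.** For a boundary query at $y$, reveal the label $i$ minimizing
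$$\frac{t_{j(i)}-\langle a_i,y\rangle}{\|a_i\|}, \tag{F.3}$$
with ties broken by label, and reveal $a_i$. Together with the known cube, this determines a valid answer, whether or not $y\in W$. For a membership query, reveal the smallest violated label, or $0$ if there is none. By adding dummy queries, we may assume that exactly $m+m'$ are made.

Let $\lambda$ be the sequence of query types and returned labels. It takes at most $(2N+2)^{m+m'}$ values. Let $J$ be the set of labels returned by boundary queries, so $|J|\le m$. Put $\tau=(\lambda,(a_i)_{i\in J})$.

**Product structure.** Fix $\lambda$ and $(a_i)_{i\in J}$. These determine every query point. The run produces $\lambda$ exactly when two things hold: the revealed vectors are consistent with $\lambda$, and each unrevealed $a_i$ lies in a certain set $A_i(\tau)$.

Indeed, a boundary answer requires only that $a_i$ not beat the revealed minimizer in (F.3). A membership answer requires that constraint $i$ be satisfied, requires that it be violated, or says nothing about it. Each of these conditions involves one unrevealed vector at a time.

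Consequently, given $\tau$, the unrevealed vectors are independent, and each is conditioned on its set $A_i(\tau)$. Let $\Pi(\tau)=\prod_{i\notin J}P(A_i(\tau))$. For each $\lambda$, the sub-probability law of the revealed vectors on the event that $\lambda$ occurs has density $\Pi\cdot1\{\text{consistent}\}$ relative to their product law. Hence $\mathbb E[1/\Pi]\le(2N+2)^{m+m'}$, and Jensen's inequality gives
$$\mathbb E\log(1/\Pi)\le(m+m')\log(2N+2). \tag{F.4}$$

**Conclusion.** For $i\ne i'$, conditional independence given $\tau$ implies
$$\mathbb E\big\langle\mathbb E[\zeta_i\mid\tau],\mathbb E[\zeta_{i'}\mid\tau]\big\rangle=\mathbb E\langle\zeta_i,\zeta_{i'}\rangle=0 .$$
Applying (F.2) to the unrevealed labels, we obtain
$$I_\tau(\theta)=\sum_i\mathbb E\|\mathbb E[\zeta_i\mid\tau]\|^2\le m\,\mathbb E\max_i\|\zeta_i\|^2+CG^{-2}\,\mathbb E\log(1/\Pi).$$
The lemma follows from (F.1) and (F.4). ∎

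The proof uses only that (F.3) is computed from each constraint separately. For distance in another norm, replace $\|a_i\|$ in (F.3) by the dual norm. For a ray with direction $e$ from an interior point, replace it by $\max(\langle a_i,e\rangle,0)$, reading division by zero as $+\infty$. This proves Remark 1.

## Appendix G. Proof of Corollary 1 and the Bound for MLE

**Lower bound.** Take $\rho=10t/d$. Then $G\le d/(10t)$, so $\sigma^2\ge4/5$ for large $d$. By Lemma 3, the instances in (3) belong to $\mathcal K$. Since $t^2=400\log n$, the lower bound follows.

**Upper bound.** Let $(\mu,V)\in\mathcal K$ and $\nu=\mathbb E_qx$. The distance $g$ to a supporting hyperplane of $V$ satisfies $\mathbb Eg^2\le2(\mathbb Eg)^2$, by the argument of Appendix A. Thus $g(\nu)^2\ge\mathrm{Var}(g)\ge1/2$, and so $g_0(\nu)\ge2^{-1/2}$.

For $0<s<1$, concavity gives $g_0\ge s/\sqrt2$ on $(1-s)V+s\nu$. By log-concavity and Jensen's inequality, this set has probability at least
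$$(1-s)^d\,\mathbb E_q\big[(q(\nu)/q(x))^s\big]\ge(1-s)^d .$$
Integrating in $s$ gives $\mathbb E_qg_0\ge1/(\sqrt2(d+1))$. Now apply Theorem 1. ∎

**Exact MLE.** Consider a ray $\mu+se$ with $\|e\|=1$. The second derivative of the average negative log-likelihood along it is the variance of $\langle e,x\rangle$ at that parameter. Its derivative is the third central moment of a log-concave variable of variance at most $1$, and so is bounded by $C$.

The variance therefore stays above $1/4$ for $0\le s\le c$. Let $\bar x$ be the sample mean. By convexity, the error of MLE is at most $4\|\bar x-\nu\|$ whenever this quantity is below $c$. Finally, $\mathbb E\|\bar x-\nu\|^2\le d/n$.

## Appendix H. Proof of Theorem 3

**Upper bound.** The weight $g=g_\alpha$ satisfies the hypotheses of Lemma 1, and $\|\nabla g\|=1-\alpha g$ almost everywhere. Let $T(z)=P(g_0>z)$, and define $s>\alpha$ by
$$\frac1s=\mathbb Eg=\int_0^\infty e^{-\alpha z}T(z)\,dz.$$
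Since $T$ is log-concave with $T(0)=1$, the function $e^{-\alpha z}T(z)-e^{-sz}$ is first nonnegative and then nonpositive. Its integral is zero, so its integral against an increasing function is nonpositive.

Use the increasing functions $e^{\alpha z}$ and $2(1-e^{-\alpha z})/\alpha$. They give
$$\rho\le\mathbb Eg_0\le\frac1{s-\alpha},\qquad\mathbb Eg^2\le\frac2{s(s+\alpha)}.$$
The first inequality shows that $s\le\Lambda$. The second shows that
$$\frac{d\,\mathbb Eg^2+\mathbb E(1-\alpha g)^2}{(\mathbb Eg)^2}\le\frac{s}{s+\alpha}\big(2d+s(s-\alpha)\big).$$
The right side increases in $s\ge\alpha$. It equals $\Lambda^2$ at $s=\Lambda$, because $d=\alpha\Lambda$. The error term in Lemma 1 is $O(\Lambda^2/\sqrt m)$.

**Lower bound.** Fix $\epsilon\in(0,1/2)$ and put $R=\Lambda/(\epsilon\sqrt m)$. We find a centered ball $V$ such that, for all $\|\mu\|\le R$,
$$(\mu,V)\in\mathcal C_\rho,\qquad\operatorname{tr}\mathrm{Cov}_q\le(1+3\epsilon)\alpha^2. \tag{H.1}$$
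Queries to a fixed ball say nothing about $\mu$. Lemma 6, applied to the $m$ samples, then bounds the risk below by
$$\frac{d^2}{m\alpha^2(1+3\epsilon+\pi^2\epsilon^2)}=\frac{\Lambda^2}{m(1+3\epsilon+\pi^2\epsilon^2)},$$
which proves the theorem.

If $\rho^{-1}\le\epsilon\Lambda$, then $d=\alpha\Lambda\le\alpha^2/(1-\epsilon)$. Since $\mathrm{Cov}_q\preceq I$, any sufficiently large ball satisfies (H.1).

Otherwise, take radius $(1+\epsilon)\alpha$, which gives the trace bound. The density of $r=\|x\|$ is proportional to $r^{d-1}e^{-r^2/2}M(r\|\mu\|)$. Here $M$ is the moment generating function of one coordinate of a uniform unit vector. Comparing power series gives $M'(u)\le(u/d)M(u)$.

So for $(1+\epsilon/2)\alpha\le r\le(1+\epsilon)\alpha$ and large $m$, the logarithmic derivative of the radial density is at most
$$\frac dr-r+\frac{rR^2}d\le\Big(1-\frac\epsilon3\Big)\Lambda-\alpha+\frac{2\Lambda}{\epsilon^2m}\le\frac{1-\epsilon/4}{\rho}.$$
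Hence $g_0=(1+\epsilon)\alpha-r$ stochastically dominates an exponential variable of rate $(1-\epsilon/4)/\rho$ conditioned to lie in $[0,\epsilon\alpha/2]$. Since $\epsilon\alpha/(2\rho)\ge\epsilon^2d/2\to\infty$, the mean of that variable exceeds $\rho$ for large $d$. This proves (H.1). ∎
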